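\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The admissible weights of kernel expansions\\ with uniformly bounded basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several results in learning theory assume that the kernel has an expansion with uniformly bounded basis functions, and their strength depends on the decay of the weights. Bisiacco and Pillonetto showed that, for the Gaussian kernel on the real line, the weights can lie in $\ell_p$ for all $p>1$ but not in $\ell_1$, and that $\ell_1$ is reached on bounded sets. We determine exactly which sequences can serve as weights. In any dimension, on any unbounded domain, and for any nonzero continuous translation-invariant kernel vanishing at infinity, a positive sequence is admissible if and only if its sum diverges. The expansion can be chosen orthonormal in the reproducing kernel Hilbert space. On the whole space we also give the answer without the decay assumption. On bounded domains with interior, weights in $\ell_p$, $0<p\le1$, exist if and only if the spectral masses of the unit cubes are in $\ell_p$. For the Gaussian kernel we characterize the admissible sequences on every infinite subset of the line and on every box. The main tool is a majorization principle of Schur--Horn type for the uniform norm.
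\end{abstract}

\section{Introduction}

A positive semidefinite kernel defines a reproducing kernel Hilbert space (RKHS), in which an unknown function can be estimated from data \citep{Aronszajn50,PR16}. Writing the kernel as a weighted sum of products of basis functions provides a feature map and a set of coordinates for this space. The analysis of regularized estimators is simpler when the basis functions are uniformly bounded, see e.g.\ \citep{MN10}. For Mercer eigenfunctions this property can fail and is hard to verify \citep{Zhou02,JAT26}. It is therefore natural to allow arbitrary expansions and to ask how small their weights can be.

\citet{BP24} studied this question for kernels of two scalar variables. They obtained summable weights for the Gaussian kernel on bounded sets. On the whole line they excluded summable weights for all nonzero radial kernels vanishing at infinity, and they built a Gaussian expansion with weights of order $1/k$, hence in $\ell_p$ for all $p>1$. This settles the problem in the scale of the $\ell_p$ spaces for one kernel on the line. It does not decide whether weights such as $1/(k\log k)$ are possible, which other kernels have such expansions, or how small the weights can be on a bounded set.

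For bounded domains, some sufficient conditions come from the theory of Gaussian processes. A theorem of \citet{KS80} gives summable weights when the kernel is the covariance of a process with continuous paths on a compact set. \citet{BCM18} use periodic continuation to obtain trigonometric expansions, under assumptions that include polynomial upper and lower bounds on the spectral density. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d$ their weights are $O(k^{-1-2\nu/d})$, which is also the order of the eigenvalues \citep{Widom63}. Explicit orthonormal expansions on the line are given in \citep{SHS06,Minh10,TK24}, and nearly matching bounds for uniform approximation in the Gaussian RKHS on an interval in \citep{Karvonen22}.

This paper describes the set of all admissible weight sequences. The answer depends on the domain. On bounded domains it is a lower bound on the tails of the sequence. We find this bound for the Gaussian kernel on arbitrary infinite subsets of the line and on boxes, and for a class of kernels containing the Mat\'ern family. We also settle the $\ell_p$ question for every continuous translation-invariant kernel on bounded domains with interior. On unbounded domains we show that the obstruction found by \citet{BP24} is the only one: every non-summable sequence is admissible, for all the usual radial kernels and in every dimension.

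Our constructions mix one function of large uniform norm with many functions of small norm. This idea goes back to Olevskii and to \citet{OP75}, and \citet{BP24} also use finite orthogonal changes of basis. We use plane rotations, as in the usual proofs of the Schur--Horn theorem \citep{Horn54,KW10}. Divergent series play a similar role in the construction of bases with prescribed operator diagonals \citep{MT19}. Section~2 states the results and Section~3 proves them.

\section{The main result}

Let $F:\R^d\to\R$ be continuous and positive semidefinite. By Bochner's theorem,
\[
F(z)=\int_{\R^d}e^{i\omega\cdot z}\,d\mu(\omega)
\]
for a finite symmetric measure $\mu$, the spectral measure. We consider $K(x,y)=F(x-y)$ for $x,y\in X\subseteq\R^d$. Thus $X$ is the range of each variable, and the domain called $\R^2$ in \citep{BP24} corresponds to $X=\R$. We write $\cH$ for the RKHS of $K$ on $X$ and $\|\cdot\|_\infty$ for the supremum norm on $X$. Throughout, \emph{$\cH$ is assumed to be infinite-dimensional}, since otherwise no expansion of the following kind exists.

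\begin{definition}
A sequence $\lambda=(\lambda_k)_{k\ge1}$ of positive numbers is \emph{admissible} if there are linearly independent real functions $\psi_k$ and a constant $M$ such that
\begin{equation}\label{Exp}
K(x,y)=\sum_{k=1}^{\infty}\lambda_k\psi_k(x)\psi_k(y)\quad(x,y\in X),\qquad \|\psi_k\|_\infty\le M\quad(k\ge1).
\end{equation}
As in \citep{BP24}, this is a \emph{$(p,\infty)$-expansion} if $\lambda\in\ell_p$. We call it \emph{orthonormal} if the functions $\sqrt{\lambda_k}\psi_k$ form an orthonormal basis of $\cH$.
\end{definition}

For a countable family $w=(w_i)$ of nonnegative numbers, and for the measure $\mu$, define the tails
\[
R_n(w)=\inf_{\#S\le n}\ \sum_{i\notin S}w_i,\qquad R_n(\mu)=\inf_{\#S\le n}\mu(\R^d\setminus S),\qquad n\ge0 .
\]
If $\lambda$ is nonincreasing, then $R_n(\lambda)=\sum_{k>n}\lambda_k$. We write $\lambda\succeq w$ if there is $c>0$ with $R_n(\lambda)\ge cR_n(w)$ for all $n$, and similarly $\lambda\succeq\mu$. A non-summable $\lambda$ has infinite tails and satisfies all these relations.

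We also need the spectral masses of the unit cubes,
\[
a=(a_m)_{m\in\mathbb Z^d},\qquad a_m=\mu(Q_m),\qquad Q_m=m+[0,1)^d,
\]
and, for bounded $X\subset\R$, the Chebyshev numbers
\[
t_n=\min\{\|q\|_\infty:\ q\text{ a monic polynomial of degree }n\}.
\]

\begin{proposition}\label{Main}
Let $\lambda$ be a sequence of positive numbers.
\begin{enumerate}
\item[(i)] Let $K(x,y)=e^{-|x-y|^2}$. If $X$ is a bounded infinite subset of $\R$, then $\lambda$ is admissible if and only if
\[
\lambda\succeq\Big(\frac{2^nt_n^2}{n!}\Big)_{n\ge0}.
\]
If $X=\prod_{i=1}^d[-b_i,b_i]$ with all $b_i>0$, then $\lambda$ is admissible if and only if
\[
\lambda\succeq\Big(\prod_{i=1}^d\frac{(b_i^2/2)^{n_i}}{n_i!}\Big)_{n_1,\dots,n_d\ge0}.
\]
\item[(ii)] Let $F$ be arbitrary and $X$ bounded. Then $K$ has a $(1,\infty)$-expansion. Suppose in addition that $X$ has an interior point. Then, for $0<p\le1$, a $(p,\infty)$-expansion exists if and only if $\sum_m a_m^p<\infty$. If moreover
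\begin{equation}\label{Doubling}
0<R_n(a)\le D\,R_{2n}(a)\qquad(n\ge1)
\end{equation}
for some constant $D$, then $\lambda$ is admissible if and only if $\lambda\succeq a$.
\item[(iii)] Let $X$ be unbounded and $F(z)\to0$ as $|z|\to\infty$. Then $\lambda$ is admissible if and only if $\sum_k\lambda_k=\infty$.
\item[(iv)] Let $F$ be arbitrary and $X=\R^d$. Then $\lambda$ is admissible if and only if $\lambda\succeq\mu$. Unless $\mu$ is purely atomic, this means $\sum_k\lambda_k=\infty$.
\end{enumerate}
In (i), (iii) and (iv), every admissible sequence is realized by an orthonormal expansion.
\end{proposition}

Other widths of the Gaussian kernel and other boxes are obtained by dilation and translation. Parts (i) and (iii) together cover the Gaussian kernel on every infinite subset of the line. The next corollary lists some consequences.

\begin{corollary}\label{Cor}
\begin{enumerate}
\item[(a)] The Gaussian, Laplace, Cauchy and Mat\'ern kernels on $\R^d$ have orthonormal expansions \eqref{Exp} with $\lambda_k=1/(k\log(k+1))$. There is no fastest rate: for each admissible $\lambda$ there is an admissible $\lambda'$ with $\lambda'_k/\lambda_k\to0$.
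\item[(b)] For the Mat\'ern kernel of smoothness $\nu$ on a bounded set with an interior point, $\lambda$ is admissible if and only if $\inf_{n\ge1}n^{2\nu/d}R_n(\lambda)>0$.
\item[(c)] In case (iii), and in case (iv) when $\mu$ is not purely atomic, no Mercer expansion with respect to a finite measure that holds pointwise on $X$ has uniformly bounded eigenfunctions.
\end{enumerate}
\end{corollary}

Indeed, in (a) one can take $\lambda'_k=\lambda_k/(\lambda_1+\dots+\lambda_k)$, which is not summable by the Abel--Dini theorem. In (b) the spectral density is comparable to $(1+|\omega|)^{-2\nu-d}$, so $R_n(a)$ is comparable to $(n+1)^{-2\nu/d}$. In (c) the eigenvalues are summable.

\begin{remark}
On bounded domains, Proposition~\ref{Main} does not describe all the admissible sequences for every kernel. If \eqref{Doubling} fails and (i) does not apply, as for the Gaussian kernel on a disc, it only determines the possible exponents $p$. We also do not claim that the expansions in (ii) are orthonormal.
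\end{remark}

\section{Proof of the main result}

We start from some standard facts, valid for a kernel on any set \citep{PR16}. Write $f\otimes f$ for the function $f(x)f(y)$. Every orthonormal basis $(f_j)$ of $\cH$ satisfies $K=\sum_jf_j\otimes f_j$ pointwise. Conversely, suppose that some functions $f_j$ satisfy this identity. The series then converges absolutely, the $f_j$ lie in the unit ball of $\cH$, and
\begin{equation}\label{Frame}
f=\sum_j\langle f,f_j\rangle_\cH f_j,\qquad \|f\|_\cH^2=\sum_j\langle f,f_j\rangle_\cH^2\qquad(f\in\cH).
\end{equation}
The $f_j$ form an orthonormal basis if and only if $\sum_jc_jf_j=0$ has no nonzero solution $c\in\ell_2$. By \eqref{Frame} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Orth}
f\perp f_j\ \text{ for all }j\in S\quad\Longrightarrow\quad\|f\|_\infty^2\le\|f\|_\cH^2\sum_{j\notin S}\|f_j\|_\infty^2 .
\end{equation}

\subsection{Changing the weights of an expansion}

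In this subsection $K$ is any kernel, on any set, with $\dim\cH=\infty$.

\subsubsection{The finite step}

Applying an orthogonal matrix to finitely many functions $u_i$ preserves their span and the sum $\sum_iu_i\otimes u_i$. It also preserves linear independence and orthonormality.

\begin{lemma}\label{Rot}
Let $\lambda_0,\dots,\lambda_m$ be positive numbers, of which $\lambda_0$ is the largest. Let $u_0,\dots,u_m$ be functions with
\[
\|u_0\|_\infty^2\le\lambda_0+\dots+\lambda_m,\qquad\|u_i\|_\infty^2\le\lambda_i\quad(1\le i\le m).
\]
Then some orthogonal matrix transforms $(u_i)$ into functions $(e_i)$ with $\|e_i\|_\infty\le4\sqrt{\lambda_i}$ for $0\le i\le m$.
\end{lemma}

\begin{proof}
We use induction on $m$. Put $\beta=\|u_0\|_\infty$. If $\beta\le4\sqrt{\lambda_0}$, which is always true for $m=0$, the identity matrix works. Otherwise let $s=3\sqrt{\lambda_m}/\beta<1$ and $c=\sqrt{1-s^2}$, and set
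\[
e_m=su_0+cu_m,\qquad u_0'=cu_0-su_m .
\]
Then $\|e_m\|_\infty\le4\sqrt{\lambda_m}$ and
\[
\|u_0'\|_\infty^2\le\big(c\beta+s\sqrt{\lambda_m}\big)^2\le(\beta^2-9\lambda_m)+6\lambda_m+\lambda_m\le\lambda_0+\dots+\lambda_{m-1}.
\]
The induction hypothesis applies to $u_0',u_1,\dots,u_{m-1}$.
\end{proof}

\subsubsection{Non-summable weights}

\begin{lemma}\label{Div}
Suppose that $K$ is bounded, $\cH$ is separable and
\begin{equation}\label{Small}
\inf\{\|f\|_\infty:\ \|f\|_\cH=1\}=0 .
\end{equation}
Then every positive sequence with $\sum_k\lambda_k=\infty$ is realized by an orthonormal expansion \eqref{Exp}.
\end{lemma}

\begin{proof}
Let $\kappa^2=\sup_xK(x,x)$, so that $\|f\|_\infty\le\kappa\|f\|_\cH$. A sequence of unit vectors tending to zero uniformly is weakly null, because the functions $K(\cdot,x)$ span a dense subspace. Its projections onto a finite-dimensional subspace $V$ therefore tend to zero in both norms. Subtracting these projections and normalizing, we see that $V^\perp$ contains unit vectors of arbitrarily small uniform norm.

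Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $\sum_{k\in I_j}\lambda_k\ge\kappa^2$, and let $(g_j)$ be dense in $\cH$. Suppose that orthonormal functions $e_k$ have been chosen for $k\in I_1\cup\dots\cup I_{j-1}$, and let $V$ be their span. Let $l\in I_j$ be an index of largest weight in $I_j$. Choose a unit vector $u_l\perp V$ such that $g_j\in V+\R u_l$. For the other $k\in I_j$, choose in turn unit vectors $u_k$, orthogonal to all the vectors already chosen, with $\|u_k\|_\infty^2\le\lambda_k$.

Since $\|u_l\|_\infty^2\le\kappa^2$, Lemma~\ref{Rot} transforms $(u_k)_{k\in I_j}$ into orthonormal functions $(e_k)_{k\in I_j}$ with the same span and with $\|e_k\|_\infty\le4\sqrt{\lambda_k}$. The span of all the $e_k$ contains every $g_j$, so they form an orthonormal basis. Take $\psi_k=e_k/\sqrt{\lambda_k}$.
\end{proof}

\subsubsection{The majorization principle}

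\begin{lemma}\label{Maj}
Let $K=\sum_jf_j\otimes f_j$, and suppose that the numbers $w_j=\|f_j\|_\infty^2$ are summable. Then every positive sequence $\lambda\succeq w$ is admissible. If $(f_j)$ is an orthonormal basis of $\cH$, then $\lambda$ is realized by an orthonormal expansion.
\end{lemma}

\begin{proof}
The kernel is bounded, $\cH$ is separable, and \eqref{Orth} implies \eqref{Small}. By Lemma~\ref{Div} we may thus assume that $\lambda$ is summable. We discard the $f_j$ that are zero. Infinitely many remain, and we reorder so that both $w$ and $\lambda$ are nonincreasing.

\emph{Step 1: linear independence.} We modify the functions in stages $n=1,2,\dots$, keeping their sum $\sum_jf_j\otimes f_j$ equal to $K$. At stage $n$ the current $f_1,\dots,f_{n-1}$ are independent. If $f_n$ is outside their span, we do nothing. Otherwise some $f_m$ with $m>n$ is outside this span, since $\dim\cH=\infty$. We rotate the pair $(f_n,f_m)$ by an angle in $(0,\pi/2)$, so small that $f_i$ moves by at most $2^{-n}\sqrt{w_i}$ in uniform norm for $i=n,m$. Then $f_1,\dots,f_n$ are independent, and they are never changed again.

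At every stage $\|f_j\|_\infty^2\le4w_j$ for all $j$. The final functions therefore satisfy $|K-\sum_{j\le n}f_j\otimes f_j|\le4\sum_{j>n}w_j$, and they give an expansion of $K$. An orthonormal basis is left unchanged by this step. After replacing $w$ by $4w$ and multiplying $\lambda$ by a constant, we have independent functions with
\begin{equation}\label{Tails}
\|f_j\|_\infty^2\le w_j,\qquad 2\sum_{j\ge n}w_j\le\sum_{j\ge n}\lambda_j\quad(n\ge1).
\end{equation}

\emph{Step 2: grouping the indices.} Call $j$ \emph{heavy} if $w_j>\lambda_j$, and \emph{light} otherwise. If there are finitely many heavy indices, the functions $f_j/\sqrt{\lambda_j}$ are already uniformly bounded. Assume that there are infinitely many, and put
\[
B_n=\sum_{j\ge n,\ j\text{ heavy}}w_j,\qquad G_n=\sum_{k\ge n,\ k\text{ light}}\lambda_k .
\]
Both sequences are nonincreasing and tend to zero. By \eqref{Tails},
\[
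G_n\ge\sum_{j\ge n}\lambda_j-B_n\ge B_n>0 .
\]
For heavy $j$ define
\[
S_j=\{k\text{ light}:\ B_{j+1}<G_k\le B_j\}.
\]
These sets are finite and pairwise disjoint.

The intervals $(G_{k+1},G_k]$, with $k$ light, have lengths $\lambda_k$ and partition $(0,G_1]$. In particular they cover $(B_{j+1},B_j]$, which has length $w_j$. If the interval of index $k$ meets $(B_{j+1},B_j]$, then $G_{k+1}<B_j\le G_j$. This forces $k\ge j$, hence $\lambda_k\le\lambda_j$. The indices of the intervals meeting $(B_{j+1},B_j]$ are the elements of $S_j$ and at most one further index, for which $G_{k+1}<B_j<G_k$. Therefore
\[
w_j\le\lambda_j+\sum_{k\in S_j}\lambda_k,\qquad w_k\le\lambda_k\le\lambda_j\quad(k\in S_j).
\]

\emph{Step 3: rotation.} Apply Lemma~\ref{Rot} to each of the disjoint finite blocks $\{j\}\cup S_j$, with $f_j$ in the role of $u_0$. Put $e_k=f_k$ for the remaining indices, which are all light. Then $\|e_k\|_\infty\le4\sqrt{\lambda_k}$ for all $k$, and $K=\sum_ke_k\otimes e_k$ by absolute convergence. The $e_k$ are linearly independent, and they form an orthonormal basis if the $f_j$ do.
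\end{proof}

\subsection{A lower bound on the tails}

We return to $K(x,y)=F(x-y)$. Let $\rho$ be a probability measure carried by a Borel subset of $X$. Let $A_\rho$ be the integral operator with kernel $K$ on the complex space $\cL_2(\rho)$, and let $\sigma$ be the family of its eigenvalues. The functions $\chi_\omega(x)=e^{i\omega\cdot x}$ are unit vectors of $\cL_2(\rho)$, and $A_\rho=\int\langle\cdot,\chi_\omega\rangle\chi_\omega\,d\mu(\omega)$.

\begin{lemma}\label{Low}
If \eqref{Exp} holds, then for each $n\ge0$ there is an orthogonal projection $P$ on $\cL_2(\rho)$, of rank at most $n$, such that
\[
M^2R_n(\lambda)\ \ge\ \tr\big((I-P)A_\rho\big)=\int\big(1-\|P\chi_\omega\|^2\big)\,d\mu(\omega).
\]
In particular, $M^2R_n(\lambda)\ge R_n(\sigma)$.
\end{lemma}

\begin{proof}
We may assume that $\lambda$ is summable. The $\psi_k$ belong to $\cH$, so they are continuous, and $A_\rho=\sum_k\lambda_k\langle\cdot,\psi_k\rangle\psi_k$ in trace norm. Let $P$ project onto the span of $n$ functions $\psi_k$ with the largest weights. Then
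\[
\tr\big((I-P)A_\rho\big)=\sum_k\lambda_k\|(I-P)\psi_k\|^2\le M^2R_n(\lambda).
\]
The last assertion holds because $\tr(PA_\rho)$ is at most the sum of the $n$ largest eigenvalues, by Ky Fan's principle.
\end{proof}

\subsection{The case of bounded $X$: the Gaussian kernel}

Let $X\subset\R$ be bounded and infinite, with diameter $\Delta$. In this subsection $C$ denotes positive constants depending only on $X$. For a power series $h(y)=\sum_kh_ky^k$ put
\[
\|h\|_*^2=\sum_{k\ge0}\frac{k!}{2^k}\,h_k^2 .
\]
For any $\xi\in\R$, expanding $e^{2(x-\xi)(y-\xi)}$ shows that the functions $\sqrt{2^k/k!}\,(x-\xi)^ke^{-(x-\xi)^2}$ give an expansion of $K$. Since $X$ has an accumulation point, the identity theorem shows that they form an orthonormal basis, cf.\ \citep{SHS06,Minh10}. So, for every choice of the centre $\xi$, the space $\cH$ consists of the functions
\begin{equation}\label{Fock}
f(x)=e^{-(x-\xi)^2}h(x-\xi),\qquad\|f\|_\cH=\|h\|_*<\infty .
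\end{equation}
We identify each $f$ with its entire extension. Evaluation at any real point is continuous on $\cH$.

Let $T_n$ be the monic polynomial of degree $n$ with $\|T_n\|_\infty=t_n$. By the alternation theorem, see e.g.\ \citep{CSZ17}, there are points $x_0<\dots<x_n$ in the closure of $X$ with $T_n(x_i)=(-1)^{n-i}t_n$. Hence $T_n$ has $n$ simple zeros, all in the convex hull of $X$. Put $v_n=2^nt_n^2/n!>0$. Multiplying $T_n$ by a linear factor gives $t_{n+1}\le\Delta t_n$, so that
\begin{equation}\label{Ratio}
\frac{v_{n+1}}{v_n}\le\frac{2\Delta^2}{n+1}.
\end{equation}

\subsubsection{Two estimates}

\begin{lemma}\label{Poly}
Let $y_1,\dots,y_n\in[-\Delta,\Delta]$ satisfy $|\sum_iy_i|\le\Delta$. Then $q(y)=\prod_i(y-y_i)$ satisfies $\|q\|_*^2\le Cn!/2^n$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Write $q(y)=\sum_jc_jy^{n-j}$, so that $\sum_jc_j\zeta^j=\prod_i(1-y_i\zeta)$. We have $n!/(n-j)!\ge(n!)^{j/n}\ge(n/e)^j$. Parseval's identity on a circle then gives
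\[
\|q\|_*^2\le\frac{n!}{2^n}\sum_jc_j^2\Big(\frac{2e}{n}\Big)^j\le\frac{n!}{2^n}\max_{|\zeta|^2=2e/n}\ \prod_i|1-y_i\zeta|^2 .
\]
Since $|1-y\zeta|^2\le\exp(-2y\operatorname{Re}\zeta+y^2|\zeta|^2)$ for real $y$, the maximum is at most $\exp(2\Delta\sqrt{2e}+2e\Delta^2)$.
\end{proof}

Let $E_n$ be the subspace of the functions in $\cH$ that vanish at the zeros of $T_n$. It is closed and has codimension $n$.

\begin{lemma}\label{Width}
For every $n\ge0$ the following hold.
\begin{enumerate}
\item[(a)] Every $f\in E_n$ satisfies $\|f\|_\infty^2\le Cv_n\|f\|_\cH^2$.
\item[(b)] Every subspace of $\cH$ of codimension at most $n$ contains some $f\ne0$ with $v_n\|f\|_\cH^2\le C\|f\|_\infty^2$.
\end{enumerate}
\end{lemma}

For an interval, the order in (b) and the use of weighted interpolation at Chebyshev nodes are found in \citep[Theorem~1.2]{Karvonen22}. The upper bound on the error given there has an additional factor of the form $n^{-1/8}e^{c\sqrt n}$, which (a) removes.

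\begin{proof}
(a) Since $\|f\|_\infty\le\|f\|_\cH$, we may assume that $n\ge1$ and $n+1\ge8\Delta^2$. Let $z_1,\dots,z_n$ be the zeros of $T_n$, and use \eqref{Fock} with $\xi$ equal to their mean. Fix $x\in X$ different from all the $z_i$, and put $y_0=x-\xi$ and $y_i=z_i-\xi$. Then $|y_i|\le\Delta$ for all $i$, and $|\sum_{i=0}^ny_i|\le\Delta$.

As $h$ vanishes at $y_1,\dots,y_n$, its divided difference satisfies $h(y_0)=T_n(x)\,h[y_0,\dots,y_n]$. The divided difference of $y^k$ at these nodes is zero for $k<n$. For $k=n+j$ it is the coefficient $s_j$ in
\[
\sum_{j\ge0}s_j\zeta^j=\prod_{i=0}^n(1-y_i\zeta)^{-1}.
\]
By the Cauchy--Schwarz inequality, the bound $(n+j)!\ge n!\,(n+1)^j$ and Parseval's identity,
\[
h[y_0,\dots,y_n]^2\le\|h\|_*^2\sum_{j\ge0}\frac{2^{n+j}}{(n+j)!}s_j^2\le\|h\|_*^2\,\frac{2^n}{n!}\max_{|\zeta|^2=2/(n+1)}\ \prod_{i=0}^n|1-y_i\zeta|^{-2}.
\]
On this circle $|\zeta|\le1$ and $|y_i\zeta|\le1/2$. Since $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$, the maximum is at most $\exp(2\Delta+4\Delta^2)$. The claim follows from $|f(x)|\le|h(y_0)|$ and $|T_n(x)|\le t_n$.

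(b) Now let $\xi$ be the mean of the alternation points $x_0,\dots,x_n$. The subspace contains a nonzero function of the form \eqref{Fock} with $h$ a polynomial of degree at most $n$. Put $y_i=x_i-\xi$ and $q_i(y)=\prod_{j\ne i}(y-y_j)$. Lagrange's formula reads
\[
h=\sum_{i=0}^n\frac{h(y_i)}{q_i(y_i)}\,q_i .
\]
The sign of $q_i(y_i)$ is $(-1)^{n-i}$. Applying the same formula to $T_n(\xi+\cdot)$ and comparing leading coefficients, we get $\sum_i|q_i(y_i)|^{-1}=1/t_n$. The zeros of $q_i$ add up to $-y_i$, so Lemma~\ref{Poly} applies to $q_i$. Finally, $|h(y_i)|\le e^{\Delta^2}\|f\|_\infty$. Hence $\|f\|_\cH=\|h\|_*\le C\sqrt{n!/2^n}\;t_n^{-1}\|f\|_\infty$.
\end{proof}

\subsubsection{Subsets of the line}

Suppose that $\lambda$ is admissible and summable. Apply Lemma~\ref{Width}(b) to the orthogonal complement of $n$ functions $\psi_k$ with the largest weights. Together with \eqref{Orth}, it gives $v_n\le CM^2R_n(\lambda)$. By \eqref{Ratio}, $R_n(v)\le\sum_{k\ge n}v_k\le Cv_n$. So $\lambda\succeq v$ is necessary.

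By Lemma~\ref{Maj}, sufficiency follows once we find an orthonormal basis $(f_k)_{k\ge0}$ of $\cH$ with
\begin{equation}\label{Best}
\|f_k\|_\infty^2\le Cv_k .
\end{equation}
We use a dimension count familiar from minimax principles. Fix $N$. For $k=N-1,N-2,\dots,0$, in this order, choose a unit vector
\[
e_k^N\in E_N^\perp\cap E_k,\qquad e_k^N\perp e_{k+1}^N,\dots,e_{N-1}^N .
\]
This is possible because we impose $N-1$ linear conditions in the $N$-dimensional space $E_N^\perp$. The difference $K-\sum_{k<N}e_k^N\otimes e_k^N$ is the reproducing kernel of $E_N$. Lemma~\ref{Width}(a) thus gives
\[
\|e_k^N\|_\infty^2\le Cv_k,\qquad\Big|K-\sum_{k<N}e_k^N\otimes e_k^N\Big|\le Cv_N .
\]
Along a diagonal subsequence of values of $N$, each $e_k^N$ converges weakly, and hence pointwise, to some $f_k$. These limits satisfy \eqref{Best}. Since $v$ is summable, dominated convergence gives $K=\sum_kf_k\otimes f_k$.

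It remains to show that the $f_k$ form an orthonormal basis. If they do not, then $\sum_kc_kf_k=0$ for some nonzero $c\in\ell_2$. We may assume that $c_l=1=\max_k|c_k|$ for some $l$. By \eqref{Frame}, every $f\in\cH$ can be written as
\[
f=\sum_{k\ne l}\big(\langle f,f_k\rangle_\cH-c_k\langle f,f_l\rangle_\cH\big)f_k ,
\]
with coefficients bounded by $2\|f\|_\cH$. Let $n\ge l$. The $n$ coefficients with $0\le k\le n$ and $k\ne l$ vanish on a subspace of codimension at most $n$. On this subspace, by \eqref{Best} and \eqref{Ratio},
\[
\|f\|_\infty\le C\|f\|_\cH\sum_{k>n}\sqrt{v_k}\le C\sqrt{v_{n+1}}\,\|f\|_\cH .
\]
Lemma~\ref{Width}(b) now gives $v_n\le Cv_{n+1}$ for all $n\ge l$, which contradicts \eqref{Ratio}. This proves the first statement of (i).

\subsubsection{Boxes}

For $X=[-b,b]$ one has $t_n=2(b/2)^n$ and $v_n=4(b^2/2)^n/n!$ when $n\ge1$. The RKHS on a box is the tensor product of the spaces on its sides. The tensor products of the bases \eqref{Best} form an orthonormal basis of it, and Lemma~\ref{Maj} gives sufficiency.

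For necessity, consider first $[-b,b]$ with the arcsine probability measure $\rho$. The $T_k$ are the classical Chebyshev polynomials, rescaled. They are orthogonal in $\cL_2(\rho)$ with $\|T_k\|_{\cL_2(\rho)}^2\ge t_k^2/2$. Their zeros add up to zero, so $\|T_k/t_k\|_*^2\le C/v_k$ by Lemma~\ref{Poly}. For $f(x)=e^{-x^2}\sum_{k\le n}c_kT_k(x)/t_k$ we obtain, using \eqref{Ratio},
\[
\|f\|_\cH^2\le C\Big(\sum_{k\le n}c_k^2\Big)\Big(\sum_{k\le n}\frac1{v_k}\Big)\le\frac{C}{v_n}\,\|f\|_{\cL_2(\rho)}^2 .
\]
These functions form a space of dimension $n+1$. The eigenvalues $\sigma_0\ge\sigma_1\ge\dots$ of $A_\rho$ are the squared singular values of the embedding of $\cH$ into $\cL_2(\rho)$. The minimax principle therefore gives $\sigma_n\ge v_n/C$.

On a box, take the product of the arcsine measures. The eigenvalues are the products of the one-dimensional ones, and Lemma~\ref{Low} completes the proof of (i).

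\subsection{The case of bounded $X$: general kernels}

Put $\cas t=\cos t+\sin t$. We have $\cas s\,\cas t=\cos(s-t)+\sin(s+t)$, and $\mu$ is symmetric. Hence $K(x,y)=\int\cas(\omega\cdot x)\cas(\omega\cdot y)\,d\mu(\omega)$. For $h$ in the real space $\cL_2(\mu)$ define
\begin{equation}\label{Hartley}
Uh(x)=\int h(\omega)\cas(\omega\cdot x)\,d\mu(\omega).
\end{equation}
By Parseval's identity, $K=\sum_jUh_j\otimes Uh_j$ for every orthonormal basis $(h_j)$ of $\cL_2(\mu)$. This is the Fourier method used, for instance, in \citep{TK24}. We combine it with a decomposition into unit cubes, a device known from singular value estimates for integral operators \citep{BS77}.

\subsubsection{Construction of the expansion}

Suppose that $|x|\le b$ on $X$. For each $m$ with $a_m>0$, apply the Gram--Schmidt process in $\cL_2(\mu|_{Q_m})$ to the monomials, ordered by total degree, skipping those that depend on earlier ones. Polynomials are dense in this space, so we obtain a finite or infinite orthonormal basis $h_{m,1},h_{m,2},\dots$. Extended by zero outside $Q_m$, all these functions together form an orthonormal basis of $\cL_2(\mu)$.

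There are at most $r^d$ monomials of degree less than $r$. So $h_{m,j}$ is orthogonal to all of them when $j>r^d$. For $x\in X$, the function $\omega\mapsto\cas(\omega\cdot x)$ differs on $Q_m$ from its Taylor polynomial of degree $r-1$ at $m$ by at most $\sqrt2\,(b\sqrt d)^r/r!$. For $r=0$ this polynomial is understood to be zero. Taking $r=\lceil j^{1/d}\rceil-1$, we obtain for every $s>0$
\begin{equation}\label{Cubes}
w_{m,j}:=\|Uh_{m,j}\|_\infty^2\le2a_m\frac{(b\sqrt d)^{2r}}{(r!)^2}\le C_s\,a_m\,j^{-s},
\end{equation}
where $C_s$ does not depend on $m$ or $j$.

As $a$ is summable, so is $w$. By Lemma~\ref{Maj}, the nonzero terms of $w$ form an admissible sequence. This gives a $(1,\infty)$-expansion. Choosing $s>1/p$ shows that it is a $(p,\infty)$-expansion whenever $a\in\ell_p$.

Now assume \eqref{Doubling}. Iterating it gives constants $C$ and $\gamma\ge0$ such that
\begin{equation}\label{Iter}
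R_k(a)\le C\Big(\frac{n+1}{k+1}\Big)^{\gamma}R_n(a)\qquad(0\le k\le n).
\end{equation}
Given $n$, put $k_j=\lfloor n/(2j^2)\rfloor$. For each $j$, remove the terms $w_{m,j}$ corresponding to the $k_j$ largest masses $a_m$. At most $n$ terms are removed in total, and $(n+1)/(k_j+1)\le2j^2$. With $s=2\gamma+2$, \eqref{Cubes} and \eqref{Iter} give
\[
R_n(w)\le C_s\sum_{j\ge1}j^{-s}R_{k_j}(a)\le C'R_n(a).
\]
Thus $\lambda\succeq a$ implies $\lambda\succeq w$, and $\lambda$ is admissible by Lemma~\ref{Maj}.

\subsubsection{Necessity of the conditions}

Let $X$ have an interior point, and let $\lambda$ be admissible. Choose $\rho$ with a smooth density supported in a closed ball contained in $X$. Then, in $\cL_2(\rho)$,
\[
|\langle\chi_\omega,\chi_{\omega'}\rangle|\le C(1+|\omega-\omega'|)^{-d-1}.
\]
So there is a constant $B$ such that, for every choice of points $\omega_m\in Q_m$, the Gram matrix of the $\chi_{\omega_m}$ has absolute row sums at most $B$. By Schur's test, $\sum_m|\langle u,\chi_{\omega_m}\rangle|^2\le B\|u\|^2$ for all $u$. Hence $\sum_m\|P\chi_{\omega_m}\|^2\le Bn$ for every orthogonal projection $P$ of rank at most $n$.

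Put $L=\lceil2B\rceil$. It follows that at most $Ln$ cubes contain a point $\omega$ with $\|P\chi_\omega\|^2>1/2$. Integrating over the other cubes in Lemma~\ref{Low}, we get
\begin{equation}\label{LowCubes}
R_{Ln}(a)\le2M^2R_n(\lambda)\qquad(n\ge0).
\end{equation}
Under \eqref{Doubling}, this and \eqref{Iter} give $\lambda\succeq a$.

Finally, drop \eqref{Doubling} and suppose that $\lambda\in\ell_p$ with $0<p<1$. For any summable nonnegative family $u$ and any $t>0$,
\[
\sum_i\min(u_i,t)=\min_{n\ge0}\big(nt+R_n(u)\big).
\]
So \eqref{LowCubes} implies $\sum_m\min(a_m,t)\le\max(L,2M^2)\sum_k\min(\lambda_k,t)$. Multiply by $t^{p-2}$ and integrate, using
\[
\int_0^\infty\min(x,t)\,t^{p-2}\,dt=\frac{x^p}{p(1-p)} .
\]
The result is $\sum_ma_m^p\le\max(L,2M^2)\sum_k\lambda_k^p<\infty$. This completes the proof of (ii).

\subsection{The case of unbounded $X$: kernels vanishing at infinity}

Necessity in (iii) follows the argument of \citet{BP24}. Every element of $\cH$ is a uniform limit of linear combinations of the functions $K(\cdot,x)$, so it tends to zero at infinity in $X$. This applies to each $\psi_k$. If $\lambda$ were summable, dominated convergence in $F(0)=\sum_k\lambda_k\psi_k(x)^2$, as $|x|\to\infty$ in $X$, would give $F(0)=0$. Then $K=0$, which is excluded.

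For sufficiency we check the assumptions of Lemma~\ref{Div}. The kernel is bounded, and $\cH$ is separable because $K$ is continuous. Given $n$, choose $r>0$ such that $|F(z)|\le F(0)/(2n)$ for $|z|\ge r$. As $X$ is unbounded, it contains points $x_1,\dots,x_n$ at mutual distances at least $2r$. Let $f=\sum_iK(\cdot,x_i)$. Any point is at distance less than $r$ from at most one $x_i$, so
\[
\|f\|_\infty\le\tfrac32F(0),\qquad\|f\|_\cH^2=\sum_{i,j}F(x_i-x_j)\ge\tfrac n2F(0).
\]
Letting $n\to\infty$ proves \eqref{Small}, and (iii) follows.

\subsection{The case $X=\R^d$: general kernels}

Here the map $U$ in \eqref{Hartley} is injective. Indeed, the even and odd parts of $Uh$ are the cosine and sine transforms of the finite signed measure $h\,d\mu$. So $U$ maps orthonormal bases of $\cL_2(\mu)$ to orthonormal bases of $\cH$. For a Borel set $S$ with $\mu(S)>0$, the function $f_S=U(\mathbf 1_S/\sqrt{\mu(S)})$ is therefore a unit vector of $\cH$, and
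\[
\|f_S\|_\infty^2\le2\mu(S).
\]
If $\mu$ is purely atomic, the functions $f_{\{\omega\}}$ associated with the atoms form an orthonormal basis, and Lemma~\ref{Maj} applies to every $\lambda\succeq\mu$. Otherwise $\inf_nR_n(\mu)>0$, so $\lambda\succeq\mu$ holds exactly when $\lambda$ is not summable. In this case there are sets of arbitrarily small positive measure. Thus \eqref{Small} holds and Lemma~\ref{Div} applies. This proves sufficiency in (iv).

For necessity, let $\lambda$ be admissible and fix $n$. Let $\rho$ be the centred Gaussian measure with covariance $\tau^2I$, and let $P$ be the projection given by Lemma~\ref{Low}, which depends on $\tau$. As $\tau\to\infty$,
\[
\langle\chi_\omega,\chi_{\omega'}\rangle=e^{-\tau^2|\omega-\omega'|^2/2}\longrightarrow\mathbf 1_{\{\omega=\omega'\}} .
\]
Let $S$ be a finite, possibly empty, set of atoms of $\mu$. Write $A_\rho=A'+A''$, where $A'$ and $A''$ are the contributions of $S$ and of its complement to the integral representing $A_\rho$.

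The nonzero eigenvalues of $A'$ are those of the Gram matrix of the vectors $\sqrt{\mu(\{\omega\})}\,\chi_\omega$, $\omega\in S$. This matrix converges to the diagonal matrix of the masses. By Ky Fan's principle,
\[
\limsup_{\tau\to\infty}\tr(PA')\le\mu(\R^d)-R_n(\mu).
\]
For the second part we use the Hilbert--Schmidt norm. We have $\tr(PA'')\le\sqrt n\,\|A''\|_{HS}$ and, by dominated convergence,
\[
\|A''\|_{HS}^2=\iint_{\omega,\omega'\notin S}|\langle\chi_\omega,\chi_{\omega'}\rangle|^2\,d\mu(\omega)\,d\mu(\omega')\longrightarrow\sum_{\omega\notin S}\mu(\{\omega\})^2 .
\]
Since $\tr A_\rho=\mu(\R^d)$, Lemma~\ref{Low} yields
\[
M^2R_n(\lambda)\ge R_n(\mu)-\sqrt n\,\Big(\sum_{\omega\notin S}\mu(\{\omega\})^2\Big)^{1/2}.
\]
Letting $S$ exhaust the atoms gives $M^2R_n(\lambda)\ge R_n(\mu)$. This proves (iv) and completes the proof of Proposition~\ref{Main}.

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{Aronszajn50}
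N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68, 1950.

\bibitem[Bachmayr et~al.(2018)]{BCM18}
M.~Bachmayr, A.~Cohen, and G.~Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{Journal of Fourier Analysis and Applications}, 24, 2018. arXiv:1603.05559.

\bibitem[Birman and Solomyak(1977)]{BS77}
M.~Sh. Birman and M.~Z. Solomyak. Estimates of singular numbers of integral operators. \emph{Russian Mathematical Surveys}, 32, 1977.

\bibitem[Bisiacco and Pillonetto(2024)]{BP24}
M.~Bisiacco and G.~Pillonetto. Gaussian kernel expansion with basis functions uniformly bounded in $\mathcal L_\infty$. arXiv:2410.01394, 2024.

\bibitem[Christiansen et~al.(2017)]{CSZ17}
J.~S. Christiansen, B.~Simon, and M.~Zinchenko. Asymptotics of Chebyshev polynomials, I: subsets of $\R$. \emph{Inventiones Mathematicae}, 208, 2017.

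\bibitem[Horn(1954)]{Horn54}
A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{American Journal of Mathematics}, 76, 1954.

\bibitem[Janz et~al.(2026)]{JAT26}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[Kaftal and Weiss(2010)]{KW10}
V.~Kaftal and G.~Weiss. An infinite dimensional Schur--Horn theorem and majorization theory. \emph{Journal of Functional Analysis}, 259, 2010.

\bibitem[Karvonen(2022)]{Karvonen22}
T.~Karvonen. Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473, 2022. Later revised with Y.~Suzuki as \emph{Approximation in Hilbert spaces of the Gaussian and related analytic kernels}; we refer to the single-author version.

\bibitem[Kwapie\'n and Szyma\'nski(1980)]{KS80}
S.~Kwapie\'n and B.~Szyma\'nski. Some remarks on Gaussian measures in Banach spaces. \emph{Probability and Mathematical Statistics}, 1, 1980.

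\bibitem[Mendelson and Neeman(2010)]{MN10}
S.~Mendelson and J.~Neeman. Regularization in kernel learning. \emph{Annals of Statistics}, 38, 2010.

\bibitem[Minh(2010)]{Minh10}
H.~Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constructive Approximation}, 32, 2010.

\bibitem[M\"uller and Tomilov(2019)]{MT19}
V.~M\"uller and Yu.~Tomilov. Diagonals of operators and Blaschke's enigma. \emph{Transactions of the American Mathematical Society}, 372, 2019.

\bibitem[Ovsepian and Pe{\l}czy\'nski(1975)]{OP75}
R.~I. Ovsepian and A.~Pe{\l}czy\'nski. On the existence of a fundamental total and bounded biorthogonal sequence in every separable Banach space, and related constructions of uniformly bounded orthonormal systems in $L^2$. \emph{Studia Mathematica}, 54, 1975.

\bibitem[Paulsen and Raghupathi(2016)]{PR16}
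V.~I. Paulsen and M.~Raghupathi. \emph{An Introduction to the Theory of Reproducing Kernel Hilbert Spaces}. Cambridge University Press, 2016.

\bibitem[Steinwart et~al.(2006)]{SHS06}
I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem[Tronarp and Karvonen(2024)]{TK24}
F.~Tronarp and T.~Karvonen. Orthonormal expansions for translation-invariant kernels. \emph{Journal of Approximation Theory}, 2024. arXiv:2206.08648.

\bibitem[Widom(1963)]{Widom63}
H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Transactions of the American Mathematical Society}, 109, 1963.

\bibitem[Zhou(2002)]{Zhou02}
D.-X. Zhou. The covering number in learning theory. \emph{Journal of Complexity}, 18, 2002.

\end{thebibliography}

\end{document}
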